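# Rare Tokens Trap Softmax Attention in the Large-Prompt Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

On long Gaussian prompts a softmax attention layer trains like a linear one, and Boursier and Boyer deduced that it learns in-context linear regression. We study how far this conclusion extends beyond Gaussian covariates. For every dimension and covariance, we construct compactly supported laws, arbitrarily close to the Gaussian, on which trained softmax attention explains an arbitrarily small share of the label variance at all large prompt lengths. On the same data, linear attention trained from the same initialization has vanishing risk, and so do suitable softmax weights. Among $\sigma$-sub-Gaussian laws, the guarantee survives up to total variation distance $\exp(-\sigma^{2+o(1)})$ from the Gaussian and no further. The failure also occurs on standard distributions. For Student covariates with $\beta$ degrees of freedom in dimension $d$, a share at least $(d-1)/(d+\beta-2)$ of the variance remains unexplained in the large-prompt limit.

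## 1. Introduction

Linear attention is the usual tractable substitute for softmax attention in optimization theory. Boursier and Boyer (2026) gave this substitution a rigorous basis. An infinite prompt of centered Gaussian tokens turns softmax attention into linear attention, and training on long finite prompts does at least as well, asymptotically, as training on infinite ones. Gradient flow on a softmax layer therefore solves in-context linear regression with Gaussian covariates.

Those authors ask whether softmax attention consistently matches linear attention, and they propose non-Gaussian inputs as a next step. There are reasons to expect an extension. Their concentration bounds cover sub-Gaussian tokens. The infinite-prompt dynamics of linear attention depend only on the covariance. Moreover, a softmax layer with small logits imitates linear attention on any centered law with enough moments.

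We show that the extension is false, and that the obstruction lies in training. Very rare tokens of large norm capture the attention of some queries and inflate the output. Gradient flow responds by shrinking the value weight before the key-query matrix has moved. It then sits in a valley that it could leave only by increasing the risk.

**Contributions.** We keep the architecture, task, initialization and gradient flow of Boursier and Boyer, and change only the covariate law.

- **Failure arbitrarily close to the Gaussian.** On some compactly supported, nearly Gaussian laws, trained softmax attention is barely better than the zero predictor, while trained linear attention is asymptotically Bayes optimal (Theorem 3).
- **The radius of the Gaussian guarantee.** For $\sigma$-sub-Gaussian laws within total variation distance $\eta$ of the Gaussian, training succeeds if $\ln(1/\eta)\gg\sigma^2\ln\sigma$. It can fail when $\ln(1/\eta)$ is a small multiple of $\sigma^2$ (Theorem 4).
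- **Failure on Student covariates.** Here one law defeats every initialization scale, with an explicit lower bound (Theorem 6). A barrier persists when all entries of the attention matrices are free (Proposition 7).

**Related works.** Zhang et al. (2024) analyzed gradient flow for linear attention. Guarantees for softmax attention on Gaussian data include Chen et al. (2024), Boursier and Boyer (2026) and Goel et al. (2026). The closest non-Gaussian study is Gabet et al. (2026). They describe softmax attention on a mixture as a query-dependent choice among components. For discriminant analysis with non-opposite class means, they prove that all local minima are global. Our examples use this same selection effect to create a bad valley on a linear task.

Bohbot et al. (2026) and Yang (2026) study finite-prompt errors and saturation for prescribed weights. Collins et al. (2024) and Duranthon et al. (2025) prove separations in favor of softmax. Song et al. (2024) show that softmax can produce suboptimal local solutions of an empirical loss. Our lower bounds concern the population risk, identify where the standard initialization leads, and hold at all times.

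Two familiar ideas enter the argument: eliminating a fast linear layer (see Marion and Berthier, 2023), and spurious valleys (Venturi et al., 2019). Our positive results reuse the Grönwall argument of Boursier and Boyer.

**Outline.** Section 2 fixes the setting, and Section 3 gives a deterministic trapping criterion. Sections 4 and 5 treat nearly Gaussian and Student covariates. Complete proofs are in the Appendix.

## 2. In-context linear regression with general covariates

Let $\pi$ be a centered law on $\mathbb R^d$ with invertible covariance and finite fourth moment. Draw $w\sim\mathcal N(0,I_d)$ and $x_1,\dots,x_L,x\sim\pi$ independently. The prompt tokens are $z_k=(x_k,w^\top x_k)$, the query is $(x,0)$, and the label is $y=w^\top x$. The prediction $f$ is the last coordinate of
$$
T^{U,V}[\hat\mu_L](z)=\frac{\int e^{z'^\top Uz}\,Vz'\,d\hat\mu_L(z')}{\int e^{z'^\top Uz}\,d\hat\mu_L(z')},\qquad \hat\mu_L=\frac1L\sum_k\delta_{z_k},\quad z=(x,0).
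$$
The risk is $\mathcal R_L=\frac12\mathbb E(f-y)^2$. We put $S=\mathbb E\|x\|^2=\mathbb Ey^2$, so the zero predictor has risk $\mathcal R_0=S/2$. Matrix norms are Frobenius norms unless stated otherwise.

Let $A$ be the upper-left $d\times d$ block of $U$, let $b^\top$ be the row below it, and let $(c^\top,v)$ be the last row of $V$. With $\hat\pi_L=\frac1L\sum_k\delta_{x_k}$,
$$
f=(c+vw)^\top m_L\big((A+wb^\top)x\big),\qquad m_L(\theta)=\frac{\int x'e^{\theta^\top x'}d\hat\pi_L(x')}{\int e^{\theta^\top x'}d\hat\pi_L(x')}. \tag{1}
$$
We call $\pi$ $\sigma$-sub-Gaussian if $\mathbb Ee^{\theta^\top x}\le e^{\sigma^2\|\theta\|^2/2}$ for all $\theta$. For such laws we also allow $L=\infty$, with $\hat\pi_\infty=\pi$.

**Assumption 1** (Zhang et al., 2024; Boursier and Boyer, 2026). *Initially $A=\alpha\Theta\Theta^\top$ and $v=\alpha$, where $\alpha>0$ and $\|\Theta\Theta^\top\|=1$. All other entries of $U$ and $V$ are zero.*

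Write $\mathcal R_L(t)$ for the risk along the gradient flow of $\mathcal R_L$ in $(U,V)$, and $\mathcal R^{\rm tr}_L(\pi)$ for its limit as $t\to\infty$. Boursier and Boyer (2026, Section 5) prove that $\mathcal R_L^{\rm tr}(\mathcal N(0,\Sigma))\to0$ as $L\to\infty$, for $\alpha$ below an explicit threshold.

The flow keeps $b=c=0$ (Appendix A). Integrating out $w$ then gives
$$
\mathcal R_L=\tfrac12\mathbb E\|v\,m_L(Ax)-x\|^2=\tfrac12(S-G),\qquad G=2vB(A)-v^2C(A), \tag{2}
$$
where $B(A)=\mathbb E[x^\top m_L(Ax)]$ and $C(A)=\mathbb E\|m_L(Ax)\|^2$. We call $G=S-2\mathcal R_L$ the *gain*. It is the label variance explained by the model.

The following elementary benchmarks apply to our examples.

**Proposition 1.** *(i) Normalized linear attention, $\frac1L\sum_k(z_k^\top Uz)Vz_k$, trained under Assumption 1, has a limiting risk that tends to $0$ as $L\to\infty$.*

*(ii) If $\pi$ has a finite moment of some order greater than $6$, then $\inf_{A,v}\mathcal R_L\to0$.*

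## 3. A trapping criterion

The best gain available at a given key-query matrix is
$$
\rho(A)=\sup_vG(A,v)=B(A)^2/C(A),
$$
with $\rho=0$ if $C=0$. Since $G$ increases during training, the flow cannot cross a set on which $\rho$ is below the gain already attained. In our examples the initial gain is very negative, so this observation alone gives no control. The next lemma supplies it.

**Lemma 2** (Trapping). *Let $v(0)>0$, $\delta\in(0,1]$ and $g,\Gamma,r>0$. Suppose that*
$$
\Gamma\le C(A)\le(1+\delta)\Gamma\quad\text{and}\quad B(A)\ge\sqrt{g\Gamma}\qquad\text{whenever }\|A-A(0)\|\le r,
$$
*and that*
$$
\sqrt\delta\,v(0)+\frac{17S}{\delta^2\sqrt{g\Gamma}}<r. \tag{3}
$$
*Then $\rho(A(t))\ge g/4$ for all $t\ge0$, and $G\ge g/4$ after some finite time.*

**Sketch of proof.** While $v$ is too large, the quantity $C-2B/v$ decreases at a rate of at least $2\|\dot A\|^2/v^2$. This quantity is nearly constant on the ball, so $A$ hardly moves while $v$ collapses. The gain then becomes positive after a short further displacement. ∎

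The criterion needs no estimate on $\nabla B$ or $\nabla C$. This matters because the attention map becomes discontinuous in the limits taken below.

## 4. Nearly Gaussian covariates

Fix $\Sigma\succ0$ and let $\gamma=\mathcal N(0,\Sigma)$.

**Theorem 3.** *For every $d\ge1$ and $\varepsilon\in(0,1)$, there are a symmetric, compactly supported law $\pi$ and an integer $L_0$ such that*
$$
\int e^{\|x\|/\varepsilon}\,d|\pi-\gamma|\le\varepsilon, \tag{4}
$$
*and, for every $\Theta$ and every $\alpha\in[\varepsilon,1/\varepsilon]$ in Assumption 1,*
$$
\mathcal R_L(t)\ge(1-\varepsilon)\mathcal R_0\qquad\text{for all }t\ge0\text{ and all }L_0\le L\le\infty.
$$

**Sketch of proof.** We add two rare components to a truncated Gaussian: a dilated copy of it, and a much rarer, very distant sphere. At initialization, only queries from the dilated copy attend to the sphere. Their outputs dominate $C$, and the layer learns to predict their labels. Shrinking $A$ loses these queries. Enlarging $A$ sends ordinary queries to the sphere, where they receive outputs that are much too large. In both directions, $\rho$ drops below the gain already attained. ∎

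Condition (4) controls total variation, any fixed number of moments, and the moment generating function on a ball of radius $1/\varepsilon$. By Proposition 1, linear attention learns the task on these laws, and good softmax weights exist. The theorem includes $L=\infty$. The fragile step of the Gaussian theory is therefore the identification of the infinite-prompt layer with linear attention.

**Remark** (Longer prompts can hurt). Fix an initialization and $\varepsilon$. For any sufficiently large $L_1$, the law in Theorem 3 can be chosen so that also $\mathcal R^{\rm tr}_{L_1}(\pi)\le\varepsilon$ (Appendix C.2). On one distribution, training then succeeds at length $L_1$ and fails at every sufficiently large length.

The sub-Gaussian constant in Theorem 3 is large, and the next result shows that it has to be. Fix an initialization satisfying Assumption 1, and define the worst trained risk
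$$
\mathcal W(\sigma,\eta)=\sup\Big\{\limsup_{L\to\infty}\mathcal R_L^{\rm tr}(\pi):\ \pi\text{ is }\sigma\text{-sub-Gaussian},\ d_{\rm TV}(\pi,\gamma)\le\eta\Big\}
$$
for $\sigma^2\ge\max(4,\|\Sigma\|_{\rm op})$. Also let
$$
Q_\Sigma=\tfrac12\inf_{s\ge0}\mathbb E_\gamma\min\big\{\|x\|^2,(\|x\|-s)^2\big\}>0.
$$
For $d=1$, $2Q_\Sigma$ is the error of the best symmetric three-level quantizer, about $19\%$ of the variance (Max, 1960).

**Theorem 4** (Radius of the Gaussian guarantee).

*(i) $\mathcal W(\sigma,\eta)\to0$ whenever $\ln(1/\eta)/(\sigma^2\ln\sigma)\to\infty$.*

*(ii) There is $c_0>0$, depending only on $\Sigma$ and $\alpha$, such that*
$$
\liminf_{\sigma\to\infty}\mathcal W\big(\sigma,e^{-c_0\sigma^2}\big)\ge Q_\Sigma.
$$

**Sketch of proof.** A perturbation of mass $\eta$ affects $m_\infty(\theta)$ only when $\|\theta\|\gtrsim\sqrt{\ln(1/\eta)}/\sigma$. In (i), such queries are rare enough to absorb every power of $\sigma$. In (ii), a sphere of radius proportional to $\sigma^2$ captures most queries. The layer is then confined to weights for which $\|m_L\|$ takes essentially two values. ∎

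The bound $\sigma^6L^{-c/\sigma^2}\ln L$ of Boursier and Boyer (2026, Section 3) becomes small once $\ln L\gg\sigma^2\ln\sigma$. Theorem 4 shows that the same scale governs robustness to the covariate law, up to the factor $\ln\sigma$.

The laws above depend on a lower bound for $\alpha$. Taking $\alpha$ smaller is not a general remedy.

**Proposition 5.** *Let $d=1$ and $\Sigma=1$. For every $\varepsilon\in(0,1)$, there are a symmetric, compactly supported $\pi$ with $\int(1+x^2)\,d|\pi-\gamma|\le\varepsilon$ and an integer $L_0$ such that $\mathcal R_L(t)\ge Q_1-\varepsilon$ for all $\alpha\in(0,1/\varepsilon]$, $t\ge0$ and $L_0\le L\le\infty$.*

## 5. Student covariates

Under polynomial tails, the largest tokens of a long prompt play the role of the distant sphere. Let $\pi$ be the spherical Student law with $\beta>4$ degrees of freedom. That is, $x=\sqrt W Z$, where $Z\sim\mathcal N(0,I_d)$ and $\beta/W\sim\chi^2_\beta$ are independent.

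**Theorem 6.** *For every $d\ge2$ and every initialization satisfying Assumption 1,*
$$
\frac{d-1}{d+\beta-2}\,\mathcal R_0\le\liminf_{L\to\infty}\mathcal R_L^{\rm tr}(\pi)\le\limsup_{L\to\infty}\mathcal R_L^{\rm tr}(\pi)<\mathcal R_0.
$$

**Sketch of proof.** When $\|A\|\gg L^{-1/\beta}\ln L$, a typical query attends to a single extreme token. The components of this token orthogonal to $Ax$ are pure noise, which gives the constant. When $\|A\|$ is a small multiple of $L^{-1/\beta}\ln L$, rare events dominate the output and $\rho$ is nearly zero. Lemma 2 prevents the flow from crossing this shell. ∎

For $d=100$ and $\beta=8$, more than $93\%$ of the variance remains unexplained in the limit, although both parts of Proposition 1 apply. Leaving the subspace $b=c=0$ does not remove the barrier.

**Proposition 7.** *In the setting of Theorem 6, there is $\omega=\omega(d,\beta)>0$, with $\omega\ge1-\beta^3/(d-2)$ if $d\ge3$, such that the following holds for every $\varepsilon>0$ and all large $L$. Any continuous path in the full space of $(U,V)$, from a point of the training trajectory to a point of risk less than $\omega\mathcal R_0$, contains a point of risk at least $(1-\varepsilon)\mathcal R_0$.*

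To reach good weights, the layer must first give up essentially everything it has learned.

## 6. Conclusion

Trained softmax attention does not consistently match linear attention on long prompts, even for noiseless linear regression with bounded, nearly Gaussian covariates. The Gaussian guarantee extends to a neighborhood of radius $\exp(-\sigma^{2+o(1)})$, and a factor $\ln\sigma$ in the exponent remains undetermined. Our results concern one head trained by population gradient flow, and the prompt lengths involved can be very large. Whether several heads avoid these traps is open.

---

# Appendix

We write $n(\theta)=\theta/\|\theta\|$. The Jacobian $H_L(\theta)=\nabla m_L(\theta)$ is the covariance of the tilted probability measure $d\hat\pi_{L,\theta}\propto e^{\theta^\top x'}d\hat\pi_L$.

## A. Results of Section 2

### A.1. Preliminaries

Let $X=\max_k\|x_k\|$. The $j$-th derivative of $m_L$ is $O(X^{j+1})$, so a finite fourth moment makes $\mathcal R_L$ twice continuously differentiable. The same holds at $L=\infty$ for compactly supported $\pi$. The gradient flow is therefore unique. It is global, because the integral of its squared speed is at most the initial risk.

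By (1) and the symmetry $w\mapsto-w$, the risk is even in $(b,c)$. The subspace $b=c=0$ is thus invariant. The same argument applies to linear attention.

Let $\mathcal R^{\rm lin}(A,v)=\frac12\|(v\Sigma A-I)\Sigma^{1/2}\|^2$ be the infinite-prompt risk of linear attention. The next lemma combines the balancedness argument of Zhang et al. with the comparison argument of Boursier and Boyer. We include it to cover every $\alpha>0$.

**Lemma 8.** *Fix $\Sigma\succ0$ and an initialization satisfying Assumption 1. There is a centered closed ball $\mathbb B$ with the following property. For every $\varepsilon>0$ there is $\zeta>0$ such that, if $J\ge0$ is $C^2$ and $\|J-\mathcal R^{\rm lin}\|_{C^1(\mathbb B)}\le\zeta$, the gradient flow of $J$ has limiting value at most $\varepsilon$.*

*Proof.* The flow of $\mathcal R^{\rm lin}$ preserves $v^2=\|A\|^2$. It cannot reach the equilibrium at the origin, so $v>0$. Since the risk decreases, $\|vA\|=v^2$ stays bounded, say $v\le\bar v$.

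In an eigenbasis of $\Sigma$, we have $\dot A_{ii}=v\lambda_i^2(1-v\lambda_iA_{ii})$. Some $A_{ii}(0)$ is positive, and for that index
$$
v\ge A_{ii}\ge\min\{A_{ii}(0),1/(\bar v\lambda_i)\}>0.
$$
As $\|\nabla_A\mathcal R^{\rm lin}\|^2\ge2v^2\lambda_{\min}^3\mathcal R^{\rm lin}$, the risk tends to zero.

Let $\mathbb B$ contain the $1$-neighborhood of this trajectory, and choose a time $T$ at which the risk is at most $\varepsilon/2$. By Grönwall's inequality, the two flows differ by $O(\zeta)$ on $[0,T]$. Hence $J\le\varepsilon$ at time $T$ for small $\zeta$, and $J$ does not increase afterwards. ∎

**Lemma 9.** *Let $\pi$ be $\sigma$-sub-Gaussian, and put $\ell=\ln\int e^{\|x'\|^2/(4\sigma^2)}d\hat\pi_L\ge0$. For all $L\le\infty$, we have $\mathbb Ee^\ell\le2^{d/2}$ and*
$$
\max\{\|m_L(\theta)\|,\|H_L(\theta)\|^{1/2}\}\le4\sigma^2\|\theta\|+2\sigma\sqrt\ell. \tag{5}
$$
*Moreover, $\mathcal R_L\to\mathcal R_\infty$ in $C^1$ on bounded sets of $(A,v)$.*

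*Proof.* Averaging the sub-Gaussian inequality over $\theta\sim\mathcal N(0,I/(2\sigma^2))$ gives the first claim.

Let $s^2=\int\|x'\|^2d\hat\pi_{L,\theta}$, so that $s$ bounds the left side of (5). Jensen's inequality gives $\|m_L(0)\|\le2\sigma\sqrt\ell$, and then
$$
\ell\ge\frac{s^2}{4\sigma^2}-\|\theta\|s+\ln\int e^{\theta^\top x'}d\hat\pi_L\ge\frac{s^2}{4\sigma^2}-\|\theta\|s-2\sigma\|\theta\|\sqrt\ell.
$$
Completing the squares yields (5).

With $\Delta=vm_L(Ax)-x$, the risk and its derivatives are the expectations of
$$
\tfrac12\|\Delta\|^2,\qquad\Delta^\top m_L(Ax),\qquad vH_L(Ax)\Delta x^\top. \tag{6}
$$
By the uniform law of large numbers, these converge almost surely, uniformly on bounded parameter sets. Bound (5) gives uniform integrability. ∎

### A.2. Proof of Proposition 1

Here $\Sigma$ is the covariance of $\pi$.

(i) Let $\hat\Sigma=\frac1L\sum_kx_kx_k^\top$. The risk of linear attention is $\mathcal R^{\rm lin}+\frac{v^2}2\mathbb E\|(\hat\Sigma-\Sigma)Ax\|^2$. The second term is a fixed polynomial divided by $L$, so Lemma 8 applies.

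(ii) We use the standard small-logit expansion. Choose $s>4$ with $\mathbb E\|x\|^{s+2}<\infty$. Take $a=L^{-2/s}$, $A=a\Sigma^{-1}$ and $v=1/a$.

If $\|Ax\|X\le1$, all softmax weights along the segment $[0,Ax]$ are at most $e^2/L$. Taylor's formula then gives
$$
\|vm_L(Ax)-x\|\lesssim\frac{\|m_L(0)\|}a+\|H_L(0)-\Sigma\|\,\|x\|+a\|x\|^2\frac1L\sum_k\|x_k\|^3.
$$
The right side has second moment $O(1/(La^2)+1/L+a^2)$.

The complementary event contributes at most a constant times
$$
\mathbb E\big[(X^2/a^2+\|x\|^2)(a\|x\|X)^s\big]=O(La^{s-2}),
$$
where we used $\mathbb EX^j\le L\,\mathbb E\|x\|^j$. All these terms tend to zero. ∎

## B. Proofs of Section 3

### B.1. Proof of Lemma 2

The flow satisfies
$$
\dot v=B-vC,\qquad\dot A=\tfrac12\nabla_AG,\qquad\dot G=2(\|\dot A\|^2+\dot v^2).
$$
We work up to the first exit from the ball. On the ball, Cauchy–Schwarz gives $0<B\le B_*:=\sqrt{2S\Gamma}$. In particular $g\le2S$. Also $\rho\ge g/2$ there. Put $v_1=2B_*/(\delta\Gamma)$.

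**First phase: until $v\le v_1$.** This phase is empty if $v(0)\le v_1$. During it, $\dot v\le-\Gamma v/2$, so it has finite duration and $\int v^2dt\le v(0)^2/\Gamma$.

Let $\Psi=C-2B/v=-G/v^2$. Since $B>0$ and $\dot v<0$,
$$
\dot\Psi=-\frac{2\|\dot A\|^2}{v^2}+\frac{2B\dot v}{v^2}\le-\frac{2\|\dot A\|^2}{v^2}.
$$
Throughout the phase, $(1-\delta)\Gamma\le\Psi\le(1+\delta)\Gamma$. Hence $\int\|\dot A\|^2v^{-2}dt\le\delta\Gamma$. By Cauchy–Schwarz, $A$ travels a distance at most $\sqrt\delta\,v(0)$.

**Second phase: until $G\ge g/4$.** At its start, $G\ge-2\Gamma v_1^2=-16S/\delta^2$. While $G<g/4$,
$$
\dot v^2=C(\rho-G)\ge\Gamma g/4.
$$
Thus $\dot G\ge\Gamma g/2$, so the phase has finite duration. We also get $\dot G\ge\sqrt{g\Gamma}\,\|\dot A\|$. The gain increases by at most $17S/\delta^2$ in this phase, so $A$ travels at most $17S/(\delta^2\sqrt{g\Gamma})$.

By (3), both phases end before $A$ exits the ball. Until then $\rho\ge g/2$, and afterwards $\rho\ge G\ge g/4$. ∎

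### B.2. A neighborhood of the initialization

**Lemma 10.** *Let $x$ have a density and a finite first moment. There are $k_0,\tau_0>0$ and $r_0\in(0,\frac12]$, depending only on its law, with the following property. Put $\delta=r_0^2/4$. For any initialization in Assumption 1, any $A$ in the ball $\mathbb B_0=\{\|A-A(0)\|\le\alpha r_0\}$, and any $0\le s\le\alpha\tau_0$,*
$$
\mathbb P(\|Ax\|>s)\ge\frac1{1+\delta/2},\qquad\mathbb E\big[x^\top n(Ax)\mathbf 1_{\|Ax\|>s}\big]\ge2k_0.
$$

*Proof.* By scaling, take $\alpha=1$. Both quantities are continuous in $(A,s)$ for $A\ne0$ and $s\ge0$, by dominated convergence. At $s=0$ the first equals $1$, and the second is positive on the compact set $\{A\succeq0,\|A\|=1\}$. Choose $k_0$, then $r_0$, then $\tau_0$ by compactness. ∎

With this $\delta$ and $r=\alpha r_0$, the first term of (3) equals $r/2$. So (3) holds as soon as $\Gamma$ is large enough in terms of $g$, $S$, $r_0$ and a lower bound on $\alpha$.

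## C. Proofs of Section 4

### C.1. Adding a distant sphere

Let $\pi_0$ be a symmetric sub-Gaussian law with a density, and fix $\tau>0$. Define
$$
\pi_M=(1-p)\,\pi_0(\,\cdot\mid\|x\|\le M)+p\,\mathrm{Unif}\{\|x\|=M\},\qquad p=e^{-\tau M},
$$
and
$$
\bar B(A)=\mathbb E_{\pi_0}\big[x^\top n(Ax)\mathbf 1_{\|Ax\|>\tau}\big],\qquad\bar C(A)=\pi_0(\|Ax\|>\tau).
$$
The function $\bar C$ is continuous.

**Lemma 11.** *For the law $\pi_M$, as $M\to\infty$, we have $B/M\to\bar B$ and $C/M^2\to\bar C$, uniformly over all $A$ and all $M/p\le L\le\infty$. Consequently, $\rho\to\bar\rho:=\bar B^2/\bar C$ uniformly on any set where $\bar C$ is bounded away from zero.*

*Proof.* Take sequences $M\to\infty$, $L\ge M/p$ and $\theta$, with $\|\theta\|$ converging in $[0,\infty]\setminus\{\tau\}$. We first show that
$$
m_L(\theta)/M-n(\theta)\mathbf 1_{\|\theta\|>\tau}\to0\quad\text{in probability.} \tag{7}
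$$

Suppose $\lim\|\theta\|<\tau$. By symmetry, the denominator of $m_L$ is at least $1/3$ with probability tending to one. The numerator has expected norm at most $O(1)+pMe^{\|\theta\|M}=O(1)$. This gives (7).

Otherwise, $\|\theta\|\ge s$ eventually, for some $s>\tau$. Take $\zeta>0$ with $(1-\zeta)s>\tau$, and write $\xi=n(\theta)^\top x'$. The cap $\{\|x'\|=M,\ \xi\ge(1-\zeta)M\}$ has mass $c_\zeta p$, with $c_\zeta>0$. Since $Lp\to\infty$, its empirical mass is at least $c_\zeta p/2$ with probability tending to one. On that event, the attention given to $\{\xi\le(1-2\zeta)M\}$ is at most
$$
\frac2{c_\zeta p}\int_{\xi\le(1-2\zeta)M}e^{s(\xi-(1-\zeta)M)}d\hat\pi_L.
$$
Splitting into the two components of $\pi_M$, this has expectation $O(e^{(\tau-(1-\zeta)s)M}+e^{-s\zeta M})\to0$. Every other token satisfies $\|x'/M-n(\theta)\|^2\le4\zeta$. Letting $\zeta\to0$ proves (7).

Now take any sequence of matrices $A$, and pass to a subsequence on which their directions and norms converge, the latter in $[0,\infty]$. For almost every $x$, $\|Ax\|$ has a limit different from $\tau$. We also have $\|m_L\|\le M$ and $\int(1+\|x\|)\,d|\pi_M-\pi_0|\to0$. The claim follows from (7) by dominated convergence. ∎

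### C.2. Proof of Theorem 3

**The law.** Let $\gamma_K$ be $\gamma$ conditioned on $\|x\|\le K$, with $K\ge1$ so large that $\int e^{\|x\|/\varepsilon}d|\gamma_K-\gamma|\le\varepsilon/3$. Take $k_0,\tau_0,r_0,\delta$ from Lemma 10 for $\gamma_K$. Fix
$$
\tau=2K/\varepsilon,\qquad D>\max\{2,\ \tau/(\varepsilon\tau_0),\ 20K^2/k_0^2\}.
$$
Let $\gamma_K^D$ be the image of $\gamma_K$ under $x\mapsto Dx$. Put $\pi_0=(1-q)\gamma_K+q\gamma_K^D$, with $q>0$ so small that
$$
2qe^{KD/\varepsilon}\le\varepsilon/3,\qquad3K^2qD^2\le\varepsilon\,\mathbb E_{\gamma_K}\|x\|^2.
$$
We take $\pi=\pi_M$ and $L_0=\lceil M/p\rceil$, with $M\ge KD$ large. Since $\tau>1/\varepsilon$, we have $pe^{M/\varepsilon}\to0$, so (4) holds for large $M$. Also, $S$ is bounded in $M$ and $S\ge\mathbb E_{\gamma_K}\|x\|^2$.

**Near the initialization.** On $\mathbb B_0$, queries from $\gamma_K$ satisfy $\|Ax\|\le\frac32\alpha K<\tau$. Applying Lemma 10 with $s=\tau/D$ to the dilated component gives
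$$
\frac q{1+\delta/2}\le\bar C\le q,\qquad\bar B\ge2qDk_0\qquad\text{on }\mathbb B_0.
$$
By Lemma 11, for large $M$ the hypotheses of Lemma 2 hold with
$$
\Gamma=\frac{qM^2}{1+3\delta/4},\qquad g=qD^2k_0^2.
$$
This is uniform in $\Theta$, in $\alpha\in[\varepsilon,1/\varepsilon]$ and in $L\ge L_0$. Therefore
$$
\rho(A(t))\ge g/4>5K^2qD\qquad\text{for all }t\ge0. \tag{8}
$$

**The two barriers.** For every $A$, we have both
$$
|\bar B|\le KD\bar C\qquad\text{and}\qquad|\bar B|\le K(\bar C+qD).
$$
The first bound gives $\bar\rho\le K^2qD$ where $\bar C=q/D$. The second gives $\bar\rho\le4K^2qD$ where $\bar C=qD$. Their product gives $\bar\rho\le2K^2qD^2$ on the region
$$
\mathcal A=\{A:q/D\le\bar C(A)\le qD\}.
$$
By Lemma 11, for large $M$ we have $\rho\le5K^2qD$ on the two level sets, and $\rho\le3K^2qD^2$ on $\mathcal A$.

Initially, $\bar C$ lies strictly between $q/D$ and $qD$. By (8) and continuity, it never reaches either value. Hence $G\le3K^2qD^2\le\varepsilon S$ at all times, which is the claim. ∎

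*Proof of the Remark.* Take $\mathbb B$ and $\zeta$ from Lemma 8. By Lemma 9, for large $L_1$ the Gaussian risk $\mathcal R_{L_1}$ is within $\zeta/2$ of $\mathcal R^{\rm lin}$ in $C^1(\mathbb B)$. For fixed $L_1$, the integrands (6) grow polynomially in the covariates. So if Theorem 3 is applied with a small enough parameter, (4) changes this risk by at most $\zeta/2$ in $C^1(\mathbb B)$. Lemma 8 concludes. ∎

### C.3. Proof of Theorem 4

**Part (i).** Let $\mathbb B$ be the ball of Lemma 8, with radius $R$. By Lemmas 8 and 9, it suffices to show that $\mathcal R_\infty\to\mathcal R^{\rm lin}$ in $C^1(\mathbb B)$, uniformly over the admissible laws. Implicit constants depend only on $\Sigma$ and $R$.

Define $T$ by $\eta=e^{-8\sigma^2T^2}$, so that $T^2/\ln\sigma\to\infty$. For $j\in\{0,1,2\}$ and $\|\theta\|\le T$, Hölder's inequality with exponents $2,4,4$ gives
$$
\int\|x'\|^je^{\theta^\top x'}d|\pi-\gamma|\lesssim\eta^{1/2}\sigma^2e^{2\sigma^2T^2}=\sigma^2e^{-2\sigma^2T^2}. \tag{9}
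$$
The denominator of $m_\infty$ is at least $1$, and the tilt of $\gamma$ is $\mathcal N(\Sigma\theta,\Sigma)$. It follows that
$$
\|m_\infty(\theta)-\Sigma\theta\|+\|H_\infty(\theta)-\Sigma\|\lesssim\sigma^2T^2e^{-2\sigma^2T^2}.
$$
On $\{\|x\|\le T/R\}$, the integrands (6) therefore differ by $o(1)$, uniformly, from their linear versions, in which $m_\infty(\theta)$ is replaced by $\Sigma\theta$.

The complementary event has $\pi$-probability at most $\eta+O(e^{-c_1T^2})$, for some $c_1>0$. By (5), all the integrands are $O(\sigma^6(1+\|x\|)^4)$, so their $L^2(\pi)$ norms are $O(\sigma^{10})$. By Cauchy–Schwarz, this event contributes $o(1)$.

Finally, the linear integrands are quadratic in $x$. By (9) at $\theta=0$, their expectations under $\pi$ and $\gamma$ differ by $o(1)$. This proves (i).

**Part (ii).** Apply Lemma 10 to $\gamma$, and use the law $\pi_M$ with $\pi_0=\gamma$ and $\tau=\alpha\tau_0$. For large $M$ and all $L\ge M/p$, Lemma 11 shows that Lemma 2 applies with $\Gamma=M^2/(1+3\delta/4)$ and $g=k_0^2$.

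On the sphere $\|A\|=a$, Cauchy–Schwarz gives $\bar\rho\le\mathbb E_\gamma[\|x\|^2\mathbf 1_{a\|x\|>\tau}]$. Fix $a\in(0,\alpha)$ so that this is less than $g/8$. Since $\gamma$ has full support, $\bar C$ is bounded away from zero on $\{\|A\|\ge a\}$, so $\rho\to\bar\rho$ uniformly there. For large $M$, the flow therefore stays in $\{\|A\|>a\}$. On this set,
$$
\operatorname{tr}\Sigma-\bar\rho(A)=\min_{s\in\mathbb R}\mathbb E_\gamma\big\|s\,n(Ax)\mathbf 1_{\|Ax\|>\tau}-x\big\|^2\ge2Q_\Sigma.
$$
As $S\to\operatorname{tr}\Sigma$, we obtain $\mathcal R_L(t)\ge Q_\Sigma-o(1)$, uniformly in $t$ and in $L\ge M/p$.

It remains to bound the sub-Gaussian constant. The inequalities $p\le k!/(\tau M)^k$ and $(2k)!\ge2^k(k!)^2$ give, term by term,
$$
p\big(\cosh(M\|\theta\|)-1\big)\le e^{M\|\theta\|^2/(2\tau)}-1.
$$
Once $\gamma(\|x\|\le M)\ge1/2$, the other component contributes at most
$$
2\big(e^{\|\Sigma\|_{\rm op}\|\theta\|^2/2}-1\big)\le e^{\|\Sigma\|_{\rm op}\|\theta\|^2}-1
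$$
to $\mathbb E[\cosh(\theta^\top x)-1]$. By symmetry, $\pi_M$ is thus $\sigma$-sub-Gaussian whenever $\sigma^2\ge2\|\Sigma\|_{\rm op}+M/\tau$.

For large $\sigma$, take $M=\tau\sigma^2/2$. Then
$$
d_{\rm TV}(\pi_M,\gamma)\le p+\gamma(\|x\|>M)\le e^{-\tau^2\sigma^2/4}.
$$
This proves (ii) with $c_0=\tau^2/4$. ∎

### C.4. Proof of Proposition 5

Write $a$ for the scalar $A$, and $m=m_\infty$. Take
$$
\pi=(1-p)\gamma_K+\tfrac p2(\delta_M+\delta_{-M}),\qquad p=M^{-3},\quad a_0=M^{-3/2},\quad v_*=M^{2/3}.
$$
We choose $K$ large, so that in particular $\gamma_K$ has variance in $[\frac12,1]$. We then take $M$ large, and finally $L$ large. The closeness condition holds because $pM^2\to0$.

Let $q(\theta)$ be the tilted mass of the atom $M$. For $\theta\ge0$,
$$
q(\theta)\le pe^{\theta M},\qquad1-q(\theta)\le2M^3e^{-\theta(M-K)},\qquad\Big(\ln\frac q{1-q}\Big)'\ge M-K. \tag{10}
$$
In particular, $m(Ma_0)\ge M/2$ and $m'(Ma_0)\le4M^2e^{-\sqrt M/2}$. For $|\theta|\le Ka_0$, the tilting factor is $1+o(1)$ on the whole support, so $\frac14\le m'(\theta)\le2$.

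**Step 1: the flow keeps $a>0$ and $0<v\le v_*$.** We have $\dot a=v\Phi_L$, where $\Phi_L=B'-vC'/2$, and
$$
\Phi_\infty=\mathbb E\big[(x^2-vx\,m(ax))\,m'(ax)\big].
$$
Consider the sets $[0,a_0]\times[0,1]$ and $\{a_0\}\times[0,v_*]$. On both, queries with $|x|\le K$ contribute at least $\frac18-o(1)$. The queries $\pm M$ contribute a nonnegative amount on the first set, since $|m|\le M$, and $o(1)$ on the second. By Lemma 9, $\Phi_L\ge\frac1{10}$ on both sets for large $L$.

We have $B(0)=0$ and $B'=\mathbb E[x^2H_L(ax)]>0$. So $v$ stays positive while $a>0$.

Suppose $\alpha<a_0$. While the flow is in the first set, $a$ increases and $\frac d{dt}v^2\le2vB\le20M\dot a$. Hence $v^2\le a_0^2+20Ma_0<1$, and the flow can leave this set only through $a=a_0$.

For $a\ge a_0$, monotonicity of $m_L$ gives $C\ge p\,(\mathbb Em_L(Ma_0))^2\ge1/(5M)$ for large $L$. Thus $B/C\le\sqrt{S/C}<v_*$, so $\dot v<0$ at $v=v_*$. The region $\{a\ge a_0,\ 0<v\le v_*\}$ is therefore invariant. This covers every $\alpha\in(0,1/\varepsilon]$.

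**Step 2: the risk is large on this range.** For fixed $M$, the monotone functions $\mathbb Em_L$ take values in $[-M,M]$ and converge pointwise to the continuous function $m$, whose limits are $\pm M$. The convergence is therefore uniform. By Jensen's inequality, it suffices to bound $\mathcal R_\infty$ from below.

Uniformly in $\theta\ge0$ and $v\le v_*$,
$$
v\,m(\theta)=vMq(\theta)+o(1)\qquad(M\to\infty).
$$
Indeed, the atom $-M$ contributes at most $v_*Mp$. The component $\gamma_K$ contributes at most $v_*K^2\theta$ if $\theta\le5\ln M/M$, and at most $v_*K(1-q(\theta))=O(v_*M^{-2})$ otherwise.

Take any sequence $M\to\infty$ with $a>0$ and $0<v\le v_*$. By Helly's theorem, along a subsequence $vM\to s\in[0,\infty]$ and $vMq(ax)\to h(x)\in[0,s]$ for every $x\in(0,K)$.

Suppose $h(x)>0$ and $x'>x$. Then $q(ax)\gtrsim M^{-5/3}$, so $aM\to\infty$ by (10). By (10) again, the ratio of the odds $q/(1-q)$ at $ax'$ and at $ax$ diverges. Along a further subsequence, either $q(ax')\to1$ or $q(ax')/q(ax)\to\infty$. In both cases $h(x')=s$.

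So $h$ takes only the values $0$ and $s$, except at one point at most. Symmetry and Fatou's lemma give
$$
\liminf\mathcal R_\infty\ge\tfrac12\inf_{s\ge0}\mathbb E_{\gamma_K}\min\{x^2,(|x|-s)^2\}.
$$
The right side tends to $Q_1$ as $K\to\infty$. ∎

## D. Proofs of Section 5

### D.1. Attention on a Student prompt

A coordinate $\xi$ of $x$ satisfies $\mathbb P(\xi>s)\sim c_\beta s^{-\beta}$. Set
$$
M_L=(c_\beta L)^{1/\beta},\qquad\tau_L=\frac{\ln L}{M_L}\to0.
$$
We use the classical Poisson limit for extremes (Resnick, 1987, Chapters 3–4). For i.i.d. copies $\xi_k$, the positive points $\xi_k/M_L$ converge to a Poisson process with $s^{-\beta}$ expected points above each $s>0$. In particular, the two largest points $(F_L,F_L')$ converge in law to $(F,F')$, where $F>F'$ almost surely and $\mathbb P(F\le s)=e^{-s^{-\beta}}$.

For $u\in(0,\infty]$ and $j\in\{0,1,2\}$, put $\phi_j(u)=\mathbb E[F^j\mathbf 1_{F>1/u}]$. These functions are continuous, positive and nondecreasing. They satisfy $\phi_1^2\le\phi_0\phi_2$ and $\phi_0(0+)=0$.

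**Lemma 12.** *Suppose $\|\theta_L\|/\tau_L\to u\in(0,\infty]$ and $n(\theta_L)\to e$. Then*
$$
\frac{\mathbb E\,m_L(\theta_L)}{M_L}\to\phi_1(u)\,e,\qquad\frac{\mathbb E[m_L(\theta_L)m_L(\theta_L)^\top]}{M_L^2}\to\phi_2(u)\Big(ee^\top+\frac{I-ee^\top}{\beta-1}\Big).
$$
*Both left sides are bounded uniformly in $L$ and $\theta_L$.*

*Proof.* By rotation invariance, take $\theta_L=u_L\tau_Le$. Let $\xi_k=e^\top x_k$. The softmax weights $p_k$ are proportional to $L^{u_L\xi_k/M_L}$.

Given $\xi_k$, the scale $W_k$ is inverse gamma with mean $(\beta+\xi_k^2)/(\beta-1)$. So, conditionally on all the $\xi_k$, the vector $m_L$ has mean $(\sum_kp_k\xi_k)e$ and covariance
$$
\sum_kp_k^2\,\frac{\beta+\xi_k^2}{\beta-1}\,(I-ee^\top).
$$

Fix $\zeta>0$. The number of indices with $|\xi_k|>\zeta M_L$ is tight, and so is $\max_k|\xi_k|/M_L$.

- On $\{F_L>1/u+2\zeta\}$, the tokens with $\xi_k\le\zeta M_L$ have total weight at most $L^{1-u_L(1/u+\zeta)}\to0$. Each remaining token other than the largest has weight at most $L^{-u_L(F_L-F_L')}$, which tends to $0$ in probability. So the largest token has weight tending to $1$.
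- On $\{F_L<1/u-\zeta\}$, use that at least $L/3$ of the $\xi_k$ are positive with probability tending to one. Every weight is then at most $3L^{u_L(1/u-\zeta)-1}\to0$. So $\sum_kp_k\xi_k^2/M_L^2\le\zeta^2+o_{\mathbb P}(1)$.

Let $\zeta\to0$. Since $F$ has no atoms, $\sum_kp_k\xi_k/M_L$ converges in law to $F\mathbf 1_{F>1/u}$, and $\sum_kp_k^2\xi_k^2/M_L^2$ converges in law to its square.

Finally, $\mathbb P(\max_k|\xi_k|>sM_L)\lesssim s^{-\beta}$ with $\beta>2$. This gives uniform integrability and the uniform bounds. ∎

### D.2. Proof of Theorem 6

Put $\lambda=1+\frac{d-1}{\beta-1}$ and fix $a>0$. Given matrices with $\|A_L\|\ge a\tau_L$, pass to a subsequence on which $A_L/\|A_L\|\to\bar A$ and $\|A_L\|/\tau_L\to s\in[a,\infty]$. Let $u=s\|\bar Ax\|$, which is positive almost surely. Lemma 12 and dominated convergence give
$$
\frac{B(A_L)}{M_L}\to\mathbb E\big[x^\top n(\bar Ax)\,\phi_1(u)\big],\qquad\frac{C(A_L)}{M_L^2}\to\lambda\,\mathbb E\phi_2(u)>0. \tag{11}
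$$
By Cauchy–Schwarz, $\lim\rho(A_L)\le\lambda^{-1}\mathbb E[\|x\|^2\phi_0(u)]$. Hence
$$
\limsup_L\sup_{\|A\|\ge a\tau_L}\rho\le\frac S\lambda,\qquad\limsup_L\sup_{\|A\|=a\tau_L}\rho\le\mathbb E\big[\|x\|^2\phi_0(a\|x\|)\big]. \tag{12}
$$

Apply Lemma 10 to $\pi$. For sequences in $\mathbb B_0$, (11) holds with $u=\infty$. So for large $L$, Lemma 2 applies with
$$
\Gamma=\frac{\lambda M_L^2\,\mathbb EF^2}{1+\delta/2},\qquad g=\frac{k_0^2(\mathbb EF)^2}{\lambda\,\mathbb EF^2}.
$$
This gives $\mathcal R_L^{\rm tr}\le\mathcal R_0-g/8$, which is the upper bound.

Now choose $a$ so small that the second bound in (12) is less than $g/4$. For large $L$, the flow then stays in $\{\|A\|>a\tau_L\}$. The first bound in (12) yields
$$
\liminf_L\mathcal R_L^{\rm tr}\ge\Big(1-\frac1\lambda\Big)\mathcal R_0=\frac{d-1}{d+\beta-2}\,\mathcal R_0.\qquad∎
$$

### D.3. Proof of Proposition 7

For arbitrary parameters, the gain is zero if $(c,v)=0$, and otherwise at most $(\mathbb E[yf])^2/\mathbb Ef^2$. This ratio is unchanged by rescaling $(c,v)$.

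Take a sequence of parameters with $\|(A_L,b_L)\|/\tau_L\to s\in[a,\infty]$. Along a subsequence, the directions of $(A_L,b_L)$ and $(c_L,v_L)$ converge to unit vectors $(A,b)$ and $(c,v)$. Put
$$
\theta=(A+wb^\top)x,\qquad\psi=c+vw,\qquad u=s\|\theta\|.
$$
Both $\theta$ and $\psi$ are nonzero almost surely. By (1) and Lemma 12, the ratio converges to $G_*=(\mathbb E[yf_1])^2/\mathbb Ef_2$, where
$$
f_1=\phi_1(u)\,\psi^\top n(\theta),\qquad f_2=\phi_2(u)\Big[(\psi^\top n(\theta))^2+\frac{\|\psi\|^2-(\psi^\top n(\theta))^2}{\beta-1}\Big].
$$

**First bound.** Since $f_1^2\le f_2\,\phi_1^2/\phi_2$, Cauchy–Schwarz gives
$$
G_*\le\mathbb E\big[y^2\phi_1(u)^2/\phi_2(u)\big]. \tag{13}
$$
The function $\phi_1^2/\phi_2$ is continuous on $(0,\infty]$ and tends to $0$ at $0$. It is everywhere less than $1$, because $F\mathbf 1_{F>1/u}$ is not constant. Its supremum $\bar\phi$ is therefore less than $1$, and $G_*\le\bar\phi S$.

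**Second bound, for $d\ge3$.** We have
$$
\phi_1(u)=\int_{1/u}^\infty\beta r^{-\beta}e^{-r^{-\beta}}dr\ge\frac{\beta u^{\beta-1}e^{-u^\beta}}{\beta-1}=\frac{u\phi_1'(u)}{\beta-1}.
$$
So the Jacobian of $\theta\mapsto\phi_1(s\|\theta\|)n(\theta)$ has operator norm at most $(\beta-1)\phi_1(u)/\|\theta\|$. This also holds when $s=\infty$. Consequently,
$$
\|\nabla_wf_1\|\le\|\psi\|\,\phi_1(u)\Big(\frac{|v|}{\|\psi\|}+(\beta-1)\frac{|b^\top x|}{\|\theta\|}\Big).
$$
Given $x$, each of the two fractions is either zero or of the form $1/\|w+w_0\|$ for a fixed vector $w_0$. Moreover $\mathbb E\|w+w_0\|^{-2}\le\mathbb E\|w\|^{-2}=1/(d-2)$.

As a function of $w$, $f_1$ is locally bounded, is smooth except at one point at most, and has integrable gradient. Gaussian integration by parts therefore gives $\mathbb E[yf_1]=\mathbb E[x^\top\nabla_wf_1]$. Using Cauchy–Schwarz and $\|\psi\|^2\phi_1^2\le(\beta-1)f_2$, we obtain
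$$
G_*\le\frac{\beta^2(\beta-1)}{d-2}\,S.
$$

**Conclusion.** Define $\omega$ by
$$
1-\omega=\min\Big\{\frac{1+\bar\phi}2,\ \frac{\beta^3}{d-2}\Big\},
$$
omitting the second entry if $d=2$. For each $a>0$ and all large $L$, the two bounds show that the risk is at least $\omega\mathcal R_0$ on $\{\|(A,b)\|\ge a\tau_L\}$.

On the boundary of this region, (13) bounds the gain by $\mathbb E[y^2\phi_0(a(1+\|w\|)\|x\|)]+o(1)$. This is less than $\varepsilon S$ for small $a$ and large $L$. For small $a$, the training trajectory lies inside the region, by Appendix D.2. Any path from the trajectory to a point of risk less than $\omega\mathcal R_0$ must cross the boundary, where the risk is at least $(1-\varepsilon)\mathcal R_0$. ∎
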